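\documentclass[12pt]{article}

\usepackage{amsthm,amssymb,amsmath,natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=black,linkcolor=blue]{hyperref}

\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bM}{\mathbf M}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\hC}{\widehat{\mathbf C}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Las}{\mathrm{Lasso}}
\newcommand{\Ada}{\mathrm{Adap}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheoremstyle{cond}{}{}{}{}{\bfseries}{}{ }{\thmname{#1}\thmnumber{ (#2)}}
\theoremstyle{cond}
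\newtheorem{condition}{Condition}

\begin{document}

\title{A short proof of the oracle properties of adaptive group Lasso for sparse reduced rank regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He and Huang (2016) proved that rank-constrained least squares with a weighted group Lasso penalty discards the irrelevant predictors and converges at the oracle rate, with all dimensions allowed to diverge. This paper gives a short, self-contained proof of their theorem. Two scalar inequalities yield all of its conclusions. One compares the estimator with the true coefficient matrix, and the other comes from rescaling the irrelevant rows, which preserves the rank. The noise is controlled by one lemma, proved with Jensen's inequality. No covering number, chaining bound or cone argument is used. The proof also shows that the design needs only normalized columns and a lower bound on the least eigenvalue of the Gram matrix of the relevant predictors.
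\end{abstract}

\noindent\textbf{Keywords:} group Lasso; high dimensional regression; oracle property; rank constraint; variable selection

\section{The Model}\label{sec:model}

Consider $n$ observations on $q$ responses and $p$ predictors, related by
\begin{equation*}
\bY=\bX\bC^0+\bE .
\end{equation*}
Here $\bX$ is a nonrandom $n\times p$ design with columns $\bX_1,\dots,\bX_p$, and $\bE$ is an $n\times q$ noise matrix. The unknown $p\times q$ matrix $\bC^0$ has rank at most $r$, where $1\le r\le\min(p,q)$. We write $\bC_j^T$ for row $j$ of a matrix $\bC$, and call predictor $j$ relevant if $\bC_j^0\ne\mathbf 0$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ stand for the Frobenius norm and inner product, and $\|\cdot\|_{\op}$ for the operator norm. The estimator of \citet{chen} is a solution $\hC$ of
\begin{equation}\label{eqn:problem}
\min_{\rank(\bC)\le r}Q(\bC),\qquad
Q(\bC)=\|\bY-\bX\bC\|^2+n\sum_{j=1}^p\lambda_j\|\bC_j\| .
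\end{equation}
We allow $\lambda_j\in[0,\infty]$, with $\infty\cdot0=0$, so that an infinite weight forces its row to vanish.

\citet{chen} analyzed a local minimizer in fixed dimensions. Prediction bounds for equal weights are due to \citet{bunea12}, and \citet{she} gave oracle inequalities for a broad class of row penalties. The main theorem of \citet{he}, restated as Theorem~\ref{thm:main} below, establishes the oracle properties of the global minimizer in diverging dimensions. Theirs is the only proof of it that we know. Its stochastic part uses Szarek's entropy bound for the Grassmann manifold, Dudley's entropy integral and a maximal inequality for Orlicz norms. Its deterministic part separates two cases according to whether the error lies in a cone, excludes one case, and applies a restricted eigenvalue condition in the other. It then compares $\hC$ with a truncated matrix, using the rate for the relevant rows and the spectral norm of a cross Gram matrix.

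We simplify both parts. In the deterministic part, we measure the error on the relevant rows by its fitted values. By the triangle inequality, this differs from the full prediction error by a term that the penalty on the irrelevant rows absorbs. The prediction bound follows directly, without the cone, the two cases or the restricted eigenvalue condition. Differentiating $Q$ along a rescaling of the irrelevant rows then shows that they vanish, and the estimation bound is immediate. In the stochastic part, one elementary lemma replaces all three cited tools. No outside result beyond textbook inequalities and the singular value decomposition is needed.

Several ingredients are borrowed. Bounding the noise against a low rank matrix by the operator norm of the projected noise is the device of \citet[proof of Theorem~5]{bunea11}. The averaging over balls in Lemma~\ref{lem:average} is an entropy-free form of the PAC-Bayesian argument in \citet[Section~2.1]{zhiv}, which builds on \citet{catoni}. The rescaling identity is the radial component of the usual stationarity condition for the group Lasso \citep{yuan}, and the truncated matrix of \citet{he} is the endpoint of the same path. For a single response, where the problem is convex, \citet{zhou} showed that good weights permit selection under essentially the weak design assumptions used here. Our contribution is to combine these ideas into a direct argument for the nonconvex problem \eqref{eqn:problem}.

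\section{Main Results}\label{sec:results}

Label the predictors so that the relevant ones are $1,\dots,s$. As is implicit in the conditions below, $s\ge1$ and $p\ge2$. The numbers $p,q,r,s$ may depend on $n$. The subscripts $(1)$ and $(2)$ select the relevant and the irrelevant columns of $\bX$, or the corresponding rows of a coefficient matrix. Put
\begin{gather*}
\bS=\bX^T\bX/n,\qquad \bS_{(1)}=\bX_{(1)}^T\bX_{(1)}/n,\qquad d=r(q+s-r),\\
\lambda_{(1)}=\max_{j\le s}\lambda_j,\qquad \lambda_{(2)}=\min_{j>s}\lambda_j,
\end{gather*}
with $\lambda_{(2)}=\infty$ if $s=p$. We write $x\lesssim y$ for $x=O(y)$ and $x\ll y$ for $x=o(y)$. The weights may depend on the data, in which case these relations are read in probability.

The following are the assumptions of \citet{he}. The positive constants $\kappa,L,\sigma$ do not depend on $n$.

\begin{condition}\label{con:re}
Every $p\times q$ matrix $\bM$ with $\sum_{j>s}\|\bM_j\|\le2\sum_{j\le s}\|\bM_j\|$ satisfies $\tr(\bM^T\bS\bM)\ge\kappa^2\|\bM_{(1)}\|^2$.
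\end{condition}

\begin{condition}\label{con:top}
$\|\bS\|_{\op}\le L^2$.
\end{condition}

\begin{condition}\label{con:noise}
The rows $\bE_i^T$ of $\bE$ are i.i.d., and $\mathbb E\exp(\bE_i^T\bv)\le\exp(\sigma^2\|\bv\|^2)$ for all $\bv\in\mathbb R^q$.
\end{condition}

\begin{condition}\label{con:weights}
$\lambda_{(1)}\lesssim\sqrt{d/(ns)}$ and $\lambda_{(2)}\gg\sqrt{(q\log p+d)/n}$.
\end{condition}

Taking $\bM_{(2)}=\mathbf 0$ in Condition~\eqref{con:re}, and looking at the diagonal of $\bS$ in Condition~\eqref{con:top}, we obtain
\begin{equation}\label{eqn:design}
\bS_{(1)}\succeq\kappa^2\mathbf I_s,\qquad \max_{j\le p}\|\bX_j\|\le L\sqrt n .
\end{equation}
Condition~\eqref{con:weights} implies
\begin{equation}\label{eqn:weights}
\lambda_{(1)}\lesssim\sqrt{d/(ns)},\qquad \lambda_{(2)}\gg\sqrt{(\log p+d)/n}.
\end{equation}
When \eqref{eqn:design} holds and $\lambda_{(2)}>0$, the sublevel sets of $Q$ are compact, so \eqref{eqn:problem} has a solution. All statements below hold simultaneously for all solutions.

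\begin{theorem}[Oracle Properties]\label{thm:main}
Suppose that Conditions \eqref{con:re}--\eqref{con:weights} hold, or merely that Condition~\eqref{con:noise} and the bounds in displays \eqref{eqn:design} and \eqref{eqn:weights} hold. Then, as $n\to\infty$,
\begin{enumerate}
\item $\|\bX\hC-\bX\bC^0\|=O_p\big(\sqrt{r(q+s-r)}\big)$;
\item $\mathbb P(\hC_j=\mathbf 0\text{ for all }j>s)\to1$;
\item $\|\hC-\bC^0\|=O_p\big(\sqrt{r(q+s-r)/n}\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Under Conditions \eqref{con:re}--\eqref{con:weights}, this is Theorem~1 of \citet{he}. The weaker hypotheses matter when $p\gg n$. If the columns are standardized so that $\|\bX_j\|^2=n$, then Condition~\eqref{con:top} forces $p=\tr\bS\le L^2n$, whereas the bounds in \eqref{eqn:design} do not restrict $p$.
\end{remark}

For completeness we also derive the consequence for adaptive weights in the sense of \citet{zou}. Let $\hC^{\Las}$ solve \eqref{eqn:problem} with all weights equal to $\lambda^{\Las}$. For a fixed $\beta>0$, let $\hC^{\Ada}$ solve \eqref{eqn:problem} with
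\begin{equation*}
\lambda_j=\lambda^{\Ada}\,\|\hC_j^{\Las}\|^{-\beta},\qquad\text{where } 0^{-\beta}=\infty .
\end{equation*}
\citet{he} add three assumptions for this procedure.

\begin{condition}\label{con:pilot}
For some fixed $\epsilon>0$, $\sqrt{q\log(p)/n}\ll\lambda^{\Las}\lesssim n^{-\epsilon}/s$.
\end{condition}

\begin{condition}\label{con:signal}
For some constant $c>0$, $\min_{j\le s}\|\bC_j^0\|\ge c$.
\end{condition}

\begin{condition}\label{con:adaptive}
$n^{-\epsilon\beta}\sqrt{(q\log p+d)/n}\ll\lambda^{\Ada}\lesssim\sqrt{d/(ns)}$.
\end{condition}

\begin{lemma}\label{lem:pilot}
Under Conditions \eqref{con:re}--\eqref{con:noise} and \eqref{con:pilot}, there is a constant $K$ such that $\mathbb P(\|\hC^{\Las}-\bC^0\|\le Kn^{-\epsilon})\to1$.
\end{lemma}

\begin{theorem}\label{thm:adaptive}
Under Conditions \eqref{con:re}--\eqref{con:noise} and \eqref{con:pilot}--\eqref{con:adaptive}, the three conclusions of Theorem~\ref{thm:main} hold for $\hC^{\Ada}$. If $r\le s$, or more generally if $d\ll n$, then also $\mathbb P(\hC_j^{\Ada}\ne\mathbf 0\text{ for all }j\le s)\to1$.
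\end{theorem}

\begin{remark}
The inequality $r\le s$ is automatic when $r=\rank(\bC^0)$. Theorem~2 of \citet{he} states no such proviso, but its last assertion needs one. Take $s=1$, $\|\bC_1^0\|=1$, $r=\lfloor n^{3/4}\rfloor$, $p=q=2r$, $\bS=\mathbf I_p$ and standard normal errors. All the conditions hold with $\beta=1$, $\epsilon=1/10$, $\lambda^{\Las}=n^{-1/10}$ and $\lambda^{\Ada}=n^{1/4}$. The first row enters $Q/n$ only through
\[
\|\bC_1\|^2-2\bX_1^T\bY\bC_1/n+\lambda_1\|\bC_1\| .
\]
Here $\|\bX_1^T\bY\|/n=O_p(1)$, while $\lambda_1\to\infty$ in probability by Lemma~\ref{lem:pilot}. Setting a row to zero does not raise the rank, so $\hC_1^{\Ada}=\mathbf 0$ with probability tending to one.
\end{remark}

\section{Preliminary Lemmas}\label{sec:lemmas}

The first lemma is the only probabilistic estimate required. The second applies it to the two noise terms in the main proof.

\begin{lemma}\label{lem:average}
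Assume Condition~\eqref{con:noise}. If $\bU_1,\dots,\bU_N$ are nonrandom $n\times m$ matrices of operator norm at most $1$, then
\[
\mathbb E\max_{k\le N}\|\bU_k^T\bE\|_{\op}\le8\sigma\sqrt{m+q+\log N}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:average}]
Let $\bu$ and $\bv$ be uniform on the centered balls of radius $2$ in $\mathbb R^m$ and $\mathbb R^q$, independent of each other and of $\bE$. For a fixed $m\times q$ matrix $\bG$, choose unit vectors with $\bu_0^T\bG\bv_0=\|\bG\|_{\op}$. The event $\{\|\bu-\bu_0\|\le1,\ \|\bv-\bv_0\|\le1\}$ has probability $2^{-m-q}$. Conditionally on it, $\bu$ and $\bv$ are independent with means $\bu_0$ and $\bv_0$. Jensen's inequality therefore gives, for $t>0$,
\[
\exp(t\|\bG\|_{\op})\le2^{m+q}\,\mathbb E_{\bu,\bv}\exp(t\,\bu^T\bG\bv).
\]
Take $\bG=\bU_k^T\bE$. For fixed $\bu$ and $\bv$, independence of the rows of $\bE$ bounds the expectation of $\exp\{t(\bU_k\bu)^T\bE\bv\}$ by $\exp(\sigma^2t^2\|\bU_k\bu\|^2\|\bv\|^2)\le\exp(16\sigma^2t^2)$. Hence
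\[
\exp\Big(t\,\mathbb E\max_k\|\bU_k^T\bE\|_{\op}\Big)
\le\sum_{k=1}^N\mathbb E\exp(t\|\bU_k^T\bE\|_{\op})
\le N2^{m+q}\exp(16\sigma^2t^2).
\]
Take logarithms and set $t=\sqrt{m+q+\log N}/(4\sigma)$.
\end{proof}

\begin{lemma}\label{lem:noise}
Assume Condition~\eqref{con:noise} and the bounds in \eqref{eqn:design}. Let the columns of $\bU$ be an orthonormal basis of the column space of $\bX_{(1)}$, and put
\[
\xi=\max_{j\le p}\|\bX_j^T\bE\|/n,\qquad
\zeta=\sqrt{2\min(r,s)/n}\;\|\bU^T\bE\|_{\op}.
\]
Then $\xi=O_p(\sqrt{(q+\log p)/n})$ and $\zeta=O_p(\sqrt{d/n})$. Moreover, every $s\times q$ matrix $\bM$ of rank at most $2r$ satisfies
\begin{equation}\label{eqn:lowrank}
\langle\bE,\bX_{(1)}\bM\rangle\le\sqrt n\,\zeta\,\|\bX_{(1)}\bM\| .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
For $\xi$, apply Lemma~\ref{lem:average} to the $p$ columns $\bX_j/(L\sqrt n)$. For $\zeta$, apply it to the single $n\times s$ matrix $\bU$ and use
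\begin{equation}\label{eqn:dimension}
\min(r,s)(q+s)\le2d .
\end{equation}
If $r\le s$, this holds because $2r\le q+s$. If $s<r\le q$, it holds because $d=sq+(r-s)(q-r)\ge sq$.

The matrix $\bW=\bU^T\bX_{(1)}\bM$ has norm $\|\bX_{(1)}\bM\|$ and rank at most $2\min(r,s)$, so its singular values sum to at most $\sqrt{2\min(r,s)}\,\|\bX_{(1)}\bM\|$. By the singular value decomposition, $\langle\bE,\bX_{(1)}\bM\rangle=\langle\bU^T\bE,\bW\rangle$ is at most $\|\bU^T\bE\|_{\op}$ times this sum.
\end{proof}

\section{Proof of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bD=\hC-\bC^0$ and
\[
h=\frac{\|\bX\bD\|}{\sqrt n},\qquad
b=\sum_{j>s}\|\hC_j\|,\qquad
a=2\zeta+\frac{\sqrt s\,\lambda_{(1)}}{\kappa}.
\]
By Lemma~\ref{lem:noise} and \eqref{eqn:weights}, $a=O_p(\sqrt{d/n})$. Since $q\le2d$ by \eqref{eqn:dimension}, they also show that the event
\begin{equation}\label{eqn:event}
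\lambda_{(2)}>2\xi+2La
\end{equation}
has probability tending to one. It suffices to prove that, on this event, $h\le a$, $b=0$ and $\|\bD\|\le a/\kappa$.

Writing $\bX_{(2)}\hC_{(2)}=\sum_{j>s}\bX_j\hC_j^T$ gives
\begin{equation}\label{eqn:irrelevant}
\langle\bE,\bX_{(2)}\hC_{(2)}\rangle\le n\xi b,\qquad
\|\bX_{(2)}\hC_{(2)}\|\le\sqrt n\,Lb .
\end{equation}
Since $\bX_{(1)}\bD_{(1)}=\bX\bD-\bX_{(2)}\hC_{(2)}$, it follows that
\begin{equation}\label{eqn:relevant}
\kappa\|\bD_{(1)}\|\le\|\bX_{(1)}\bD_{(1)}\|/\sqrt n\le h+Lb .
\end{equation}
Now expand $Q(\hC)\le Q(\bC^0)$. As $\rank(\bD_{(1)})\le2r$, we may use \eqref{eqn:lowrank} together with \eqref{eqn:irrelevant} and \eqref{eqn:relevant} to get
\begin{equation}\label{eqn:first}
h^2+\lambda_{(2)}b
\le\frac2n\langle\bE,\bX\bD\rangle+\sqrt s\,\lambda_{(1)}\|\bD_{(1)}\|
\le a(h+Lb)+2\xi b .
\end{equation}
Next, multiply $\hC_{(2)}$ by $t>0$ and keep $\hC_{(1)}$ fixed. The rank does not change, so $Q$ along this path is a polynomial in $t$ with a minimum at $t=1$. Its derivative vanishes there, which gives
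\begin{equation}\label{eqn:second}
\lambda_{(2)}b\le\sum_{j>s}\lambda_j\|\hC_j\|
=\frac2n\langle\bE-\bX\bD,\bX_{(2)}\hC_{(2)}\rangle
\le(2\xi+2Lh)\,b .
\end{equation}

On the event \eqref{eqn:event}, inequality \eqref{eqn:first} gives $h^2\le ah$, that is, $h\le a$. Then \eqref{eqn:second} forces $b=0$. Finally, \eqref{eqn:relevant} gives $\|\bD\|=\|\bD_{(1)}\|\le a/\kappa$.
\end{proof}

The remaining two proofs concern only the adaptive weights. They follow the standard Lasso argument of \citet{bickel} and the deduction in \citet{he}.

\begin{proof}[Proof of Lemma \ref{lem:pilot}]
Write $\lambda=\lambda^{\Las}$, $\bD=\hC^{\Las}-\bC^0$, $\delta_1=\sum_{j\le s}\|\bD_j\|$ and $\delta_2=\sum_{j>s}\|\bD_j\|$. Since $q+\log p\lesssim q\log p$, Lemma~\ref{lem:noise} and Condition~\eqref{con:pilot} give $6\xi\le\lambda$ with probability tending to one. On that event, comparison with $\bC^0$ yields
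\[
\|\bX\bD\|^2/n\le2\xi(\delta_1+\delta_2)+\lambda(\delta_1-\delta_2)\le\tfrac23\lambda(2\delta_1-\delta_2).
\]
Thus $\delta_2\le2\delta_1$, and Condition~\eqref{con:re} gives $\kappa^2\delta_1^2/s\le\|\bX\bD\|^2/n\le\frac43\lambda\delta_1$. Therefore $\|\bD\|\le3\delta_1\le4s\lambda/\kappa^2\lesssim n^{-\epsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
By Lemma~\ref{lem:pilot} and Condition~\eqref{con:signal}, with probability tending to one all relevant rows of $\hC^{\Las}$ have norm at least $c/2$ and all other rows have norm at most $Kn^{-\epsilon}$. In that case
\[
\lambda_{(1)}\le(2/c)^\beta\lambda^{\Ada},\qquad
\lambda_{(2)}\ge K^{-\beta}n^{\epsilon\beta}\lambda^{\Ada}.
\]
So Condition~\eqref{con:adaptive} implies Condition~\eqref{con:weights} in probability. Theorem~\ref{thm:main} applies, because its proof assumes no independence between the weights and $\bE$.

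If $d\ll n$, then $\|\hC^{\Ada}-\bC^0\|<c$ with probability tending to one, and on that event no relevant row vanishes. If $r\le s$, then $d=sq-(s-r)(q-r)\le sq$, and $sq\ll n$ by Condition~\eqref{con:pilot}.
\end{proof}

\end{document}
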